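\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\APAL}{\mathit{APAL}_{\mathit{int}}}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\intr}{\mathit{int}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Int}{\operatorname{Int}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\hK}{\hat K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Mk}{\mathit{Mk}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\one}{\mathit{one}}
\newcommand{\all}{\mathit{all}}
\newcommand{\rec}{\mathit{rec}}
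\newcommand{\ready}{\mathit{ready}}
\newcommand{\vx}{\mathsf x}
\newcommand{\vy}{\mathsf y}
\newcommand{\vz}{\mathsf z}
\renewcommand{\phi}{\varphi}
\setlist{itemsep=.2ex,topsep=.5ex}

\title{Arbitrary announcements on a fixed space:\\
a completeness criterion for second-countable spaces\\
and the logic of the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Ditmarsch, Knight and \"Ozg\"un gave an infinitary axiomatization $\APAL$ of
knowledge and arbitrary announcements over the class of all topological spaces. We
study it over one fixed space, for at least two agents and infinitely many
propositional variables. It is complete for a second-countable space if and only if
some non-empty open subspace has a nowhere constant continuous map into the
rationals, and it is then strongly complete. It is thus complete for the rationals,
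whereas it is complete for no Baire space and no locally connected space. On
$\R^n$, the Cantor space and the irrationals, validity is $\Pi^1_2$-complete, so
that no effectively presented system axiomatizes it, even with infinitary rules.
\end{abstract}

\section{Introduction}

In \cite{mt}, McKinsey and Tarski read the modality of the language
\[ \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \intr(\phi) \]
as the interior operator of a topological space. The logic of all spaces is $S4$.
Their theorem says much more: $S4$ is already the logic of any one separable
metrizable space without isolated points, such as the rationals $\Q$, the reals
$\R$ or the Cantor space.

Moss and Parikh \cite{mp} give open sets an epistemic reading, on which an agent who
spends effort passes to a smaller neighbourhood of the actual state. Bjorndahl
\cite{bjorndahl} treats public announcements in this manner, with $\intr(\phi)$ as
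the precondition for announcing $\phi$. Van Ditmarsch, Knight and \"Ozg\"un add the
arbitrary announcement modality of \cite{apal}, first for one agent \cite{eumas} and
then for several \cite{dko,dko-journal}. Their language is
\[ \phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid K_i\phi \mid \intr(\phi)
   \mid [\phi]\phi \mid \Box\phi , \]
and their main theorem is that the axiomatization $\APAL$ is complete for the class
of all topological models. The countermodel is a space of maximally consistent
theories. The theorem therefore does not tell us what happens when the space of
possible observations is given in advance, as it is when agents measure a real
quantity.

In this paper we fix the space. We assume at least two agents and infinitely many
propositional variables, and we keep the semantics of \cite{dko}, in which the
agents' neighbourhoods may be defined on any open part of the space. We prove two
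results.
\begin{itemize}
\item $\APAL$ is complete for a second-countable space $X$ if and only if some
non-empty open subspace of $X$ has a continuous map into $\Q$ that is constant on no
non-empty open set. In that case every set of formulas that is consistent in the
infinitary system is satisfiable on $X$. A single formula detects all the failures
(Theorem~\ref{thm:main}).
\item The validities of $\R^n$, of the Cantor space and of the irrationals each form
a $\Pi^1_2$-complete set (Theorem~\ref{thm:complexity}). On these spaces,
completeness cannot be restored by effectively adding axioms or infinitary rules.
\end{itemize}
The first result strengthens the theorem of \cite{dko} from the class of all spaces
to the single space $\Q$, and determines which second-countable spaces can take the
place of $\Q$. For example, a subspace of $\R$ can do so exactly when it is not a
Baire space.

For the negative results we want $\Box$ to range over a countable family of open
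subsets of one region. There are two difficulties. Knowledge formulas are locally
constant, so they do not describe such subsets directly. Moreover, an announcement
may remove part of the region, and may make sets undefinable that were definable
before. Our solution is to let announcements select \emph{labels} that lie outside
the region. We then construct a formula whose extension inside the region is an open
set that depends on the selected labels alone.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:select} develops the
selection of open sets and gives the example that separates the spaces. We prove the
completeness criterion in Section~\ref{sec:completeness} and the complexity result
in Section~\ref{sec:complexity}. Section~\ref{sec:comparison} discusses related work
and the ideas taken from it.

\section{The logic $\APAL$}\label{sec:logic}

Throughout, $\Prop$ is a countably infinite set of variables and $\cA$ is a finite
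set of agents containing two distinct agents $a$ and $b$.

\subsection{Syntax}

The language is the second one displayed above, with $p\in\Prop$ and $i\in\cA$. The
duals of $K_i$, $\intr$, $[\psi]$ and $\Box$ are written $\hK_i$, $\cl$,
$\langle\psi\rangle$ and $\Diamond$. A formula is \emph{epistemic} if it contains
neither announcements nor $\Box$. It is \emph{local} if it also contains no $K_i$.

\subsection{Background}

Spaces are non-empty, and no separation axiom is assumed. We write $\Int$ and $\Cl$
for interior and closure. A space is \emph{Baire} if no non-empty open subset is
covered by countably many nowhere dense sets. Completely metrizable spaces and
compact Hausdorff spaces are Baire, and open or closed subspaces of completely
metrizable spaces are completely metrizable \cite{kechris}. A map is \emph{nowhere
constant} if it is constant on no non-empty open set. A continuous map into $\Q$ is
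nowhere constant just when its fibres are nowhere dense.

\begin{lemma}\label{lem:qmap}
Suppose a space $Z$ is covered by nowhere dense sets $F_0,F_1,\dots$, each of which
is a countable intersection of clopen sets. Then there is a nowhere constant
continuous map $g:Z\to\Q$.
\end{lemma}
\begin{proof}
Write $F_n=\bigcap_{k\ge1}C_{n,k}$ with $C_{n,k}$ clopen. Let $g_n(x)=0$ if
$x\in F_n$, and otherwise let $g_n(x)=1/k$ for the least $k$ with $x\notin C_{n,k}$.
Then $g_n$ is continuous, and it is locally constant outside $F_n$. The series
$g=\sum_n2^{-n}g_0g_1\cdots g_n$ converges uniformly, so $g$ is continuous.

Given $x$, take the least $n$ with $x\in F_n$. All terms from index $n$ onwards
vanish at $x$, so $g(x)\in\Q$. On some neighbourhood of $x$ the maps
$g_0,\dots,g_{n-1}$ are constant and positive, and there $g(y)>g(x)$ whenever
$y\notin F_n$. As $F_n$ is nowhere dense, $g$ is constant on no neighbourhood of $x$.
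\end{proof}

\subsection{Structures}

\begin{definition}
A \emph{model} $\cM=(N,(\sim_i)_{i\in\cA},\nu)$ consists of a space $N$, equivalence
relations $\sim_i$ on $N$ whose classes $[x]_i$ are open, and a valuation
$\nu:\Prop\to\mathcal P(N)$. It is a model \emph{on} $X$ if $N$ is an open subspace
of $X$.
\end{definition}

This is only a change of notation from \cite{dko}. A neighbourhood function $\theta$
of a topo-model with space $X$ gives a model on $X$, with $N=\mathit{Dom}(\theta)$
and $[x]_i=\theta(x)(i)$. Conversely, a model on $X$ determines such a $\theta$, and
the restrictions of $\theta$ to open sets form a neighbourhood function set. Truth at
$(x,\theta)$ refers only to $\theta$ and its restrictions.

\subsection{Semantics}

\begin{definition}
For open $U\subseteq N$, the set $\br\phi^U$ of points at which $\phi$ \emph{holds
in} $U$ is given by
\[
\begin{array}{l}
\br p^U=\nu(p)\cap U,\qquad \br{\neg\phi}^U=U\setminus\br\phi^U,\qquad
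\br{\phi\wedge\psi}^U=\br\phi^U\cap\br\psi^U,\\[2pt]
\br{K_i\phi}^U=\{x\in U\mid [x]_i\cap U\subseteq\br\phi^U\},\qquad
\br{\intr(\phi)}^U=\Int\br\phi^U,\\[2pt]
\br{[\psi]\phi}^U=(U\setminus V)\cup\br\phi^V\quad\text{where }V=\Int\br\psi^U,\\[2pt]
\br{\Box\phi}^U=\bigcap\{\br{[\psi]\phi}^U\mid \psi\text{ is $\Box$-free}\}.
\end{array}
\]
When $U$ is not mentioned it is $N$. The sets $\br\phi=\br\phi^N$ are the
\emph{truth sets} of $\cM$. A set of formulas is \emph{satisfiable on} $X$ if its
members all hold at one point of a model on $X$. A formula is \emph{valid on} $X$ if
its negation is not satisfiable on $X$.
\end{definition}

Put $\cD(U)=\{\Int\br\psi^U\mid\psi\text{ is $\Box$-free}\}$ and $\cD=\cD(N)$. Thus
$\Box\phi$ holds at $x$ in $U$ iff $\phi$ holds at $x$ in every $V\in\cD(U)$ that
contains $x$. A \emph{local open set} is a set $\Int\br\psi$ with $\psi$ local. We
use the following facts without further mention.
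\begin{itemize}
\item $\cD(U)$ is countable and closed under finite unions and intersections.
\item If $V=\Int\br\psi^U$, then $\br\phi^V=\br{\langle\psi\rangle\phi}^U$. Hence
$\cD(V)\subseteq\cD(U)$ for $V\in\cD(U)$.
\item If $\psi$ is local, then $\br\psi^U=\br\psi\cap U$. Hence $G\cap U\in\cD(U)$
for every local open set $G$.
\item By the reduction axioms of \cite{dko}, every $\Box$-free formula is equivalent
to an epistemic one. Hence every member of $\cD$ is the truth set of an epistemic
formula.
\end{itemize}

\begin{lemma}\label{lem:transfer}
Let $\cM'$ and $\cM$ be models and let $f:N'\to N$ satisfy $\nu'(p)=f^{-1}\nu(p)$ for
all $p$. Suppose that for all $x\in N'$, all $i\in\cA$ and all truth sets $A$ of $\cM$,
\begin{enumerate}[label=(\alph*)]
\item $x\in\Int f^{-1}A$ iff $f(x)\in\Int A$;
\item $[x]_i\subseteq f^{-1}A$ iff $[f(x)]_i\subseteq A$.
\end{enumerate}
Then $x$ and $f(x)$ satisfy the same formulas.
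\end{lemma}
\begin{proof}
We show that $\br\phi_{\cM'}^{f^{-1}U}=f^{-1}\br\phi_{\cM}^U$ for all open truth sets
$U$. Note that $\br\phi^U$ is again a truth set. We use induction on $\phi$, first
for $\Box$-free formulas and then for all formulas. Variables and Booleans are
immediate. For $\intr(\phi)$ apply (a) to $\br\phi^U$, and for $K_i\phi$ apply (b) to
$(N\setminus U)\cup\br\phi^U$. For $[\psi]\phi$, the hypothesis for $\psi$ and (a)
show that the updated domain in $\cM'$ is the preimage of the open truth set
$\Int\br\psi^U$, and the hypothesis for $\phi$ applies to that set. Finally, the
$\Box$-free case gives $\cD(f^{-1}U)=\{f^{-1}V\mid V\in\cD(U)\}$, so the case
$\Box\phi$ follows from the hypothesis for $\phi$.
\end{proof}

\subsection{Axiomatization}

The system $\APAL$ of \cite{dko,dko-journal} has $S5$ for each
$K_i$,\footnote{Negative introspection is meant in its usual form
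$\neg K_i\phi\to K_i\neg K_i\phi$. Table~1 of \cite{dko} prints it with an extra
negation.} $S4$ for $\intr$, the axiom $K_i\phi\to\intr(\phi)$, reduction axioms and
necessitation for announcements, and $\Box\phi\to[\psi]\phi$ for $\Box$-free $\psi$.
It also has an infinitary rule, which infers $\xi(\Box\phi)$ from the formulas
$\xi([\psi]\phi)$ for all $\Box$-free $\psi$. Here $\xi$ is a context built from a
single hole by prefixing $\chi\to{}$, $K_i$, $\intr$ and $[\chi]$.

A set of formulas is \emph{consistent} if it is included in a set that contains all
theorems, is closed under modus ponens and the infinitary rule, and omits $\bot$. We
use the system only through the following result.

\begin{theorem}[{\cite[Sections 3 and 4.2]{dko}}]\label{thm:dko}
Every theorem of $\APAL$ holds at every point of every model. If $\phi$ is not a
theorem, then $\{\neg\phi\}$ is consistent. Every consistent set holds at some point
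of some model.
\end{theorem}

We call $\APAL$ \emph{complete for} $X$ if every formula valid on $X$ is a theorem,
and \emph{strongly complete for} $X$ if every consistent set is satisfiable on $X$.

\section{Selecting open sets}\label{sec:select}

We first give formulas under which announcements select open sets in a controlled
way, whatever the model. We then build models in which the sets to be selected are
prescribed.

\subsection{Formulas}

Fix finitely many \emph{kinds}: a kind $w$ for the points of the region of interest,
one or more \emph{label kinds} $\ell_j$, and possibly some \emph{record kinds}, which
are needed only in Section~\ref{sec:complexity}. Each kind $c$ has its own variable
$p_c$. We also write $c$ for the formula
$\intr(p_c\wedge\bigwedge_{c'\ne c}\neg p_{c'})$, so that the kinds denote pairwise
disjoint local open sets. Let $\ell=\bigvee_j\ell_j$ and $W=\br w$.

\begin{definition}\label{def:formulas}
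\[
\begin{array}{rcl}
\rho&=&\Box(\hK_a\neg\ell\to K_b\hK_a\neg\ell),\\[2pt]
m_j&=&\hK_a(\ell_j\wedge\rho),\\[2pt]
\alpha_j&=&\Diamond K_b(w\to m_j),\\[2pt]
\kappa_1&=&K_bK_a\bigl((\ell\wedge\Diamond(\hK_a\neg\ell\wedge\rho))\to\rho\bigr),\\[2pt]
\kappa_2&=&\bigwedge_{i\ne b}\bigl(\hK_i\ell\wedge
   \Box(\hK_i\ell\to K_b(w\to\hK_i\ell))\bigr),\\[2pt]
\kappa&=&w\wedge K_a(w\to(\kappa_1\wedge\kappa_2)).
\end{array}
\]
\end{definition}

Informally, $\rho$ picks out the label points that count, and $m_j$ says that the
current point is \emph{marked} by one of them. The formula $\alpha_j$ says that, in
some definable neighbourhood, all $w$-points that $b$ considers possible are marked.
The formula $\kappa$ makes these notions stable under announcements.

For the rest of this subsection let $\kappa$ hold at $x_0$, and put $Z=W\cap[x_0]_a$.
This is a non-empty open set. For $U\in\cD$ define
\[
\begin{array}{rcl}
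\Mk_j(U)&=&\{y\in N\mid [y]_a\cap U\cap\br{\ell_j\wedge\rho}\ne\emptyset\},\\[2pt]
O_j(U)&=&\{x\in Z\mid G\cap W\cap[x]_b\subseteq\Mk_j(U)
   \text{ for some local open }G\ni x\}.
\end{array}
\]
Here $\rho$ is evaluated in $N$. Both sets therefore depend only on
$U\cap\br{\ell_j}$, and both are monotone in it. The set $O_j(U)$ is open, because a
witness $G$ for $x$ is a witness for all points of $G\cap Z\cap[x]_b$.

\begin{lemma}\label{lem:marks}
Let $x\in Z$, $U\in\cD$ and $y\in U\cap[x]_b$ with $y\notin\br\ell$. Then $m_j$ holds
at $y$ in $U$ iff $y\in\Mk_j(U)$.
\end{lemma}
\begin{proof}
Let $z\in[y]_a\cap U\cap\br{\ell_j}$. It suffices to show that $\rho$ holds at $z$ in
$U$ iff it holds at $z$ in $N$. From right to left, use $\cD(U)\subseteq\cD$. From
left to right, $y$ witnesses $\hK_a\neg\ell$ at $z$ in $U$. So
$\Diamond(\hK_a\neg\ell\wedge\rho)$ holds at $z$ in $N$, and $\kappa_1$ at $x$ gives
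$\rho$ at $z$ in $N$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x\in Z$ and $R=W\cap[x]_b$. For every $V\in\cD$ there is a local open set $G$
with $G\cap R=V\cap R$.
\end{lemma}
\begin{proof}
We claim that every epistemic formula $K_i\psi$ has a constant truth value on $R$.
This is clear for $i=b$. For $i\ne b$, suppose that
$\chi\in\{K_i\psi,\neg K_i\psi\}$ holds at $x$ and fails at some $y\in R$. The set
$\br\chi$ is a union of $i$-classes, hence open, so $U=W\cup\br\chi$ belongs to
$\cD$. Since $[x]_i\subseteq U$, the first conjunct in $\kappa_2$ shows that
$\hK_i\ell$ holds at $x$ in $U$. Since $[y]_i\cap U\subseteq W$, it fails at $y$ in
$U$. This contradicts the second conjunct.

Now write $V=\Int\br\psi$ with $\psi$ epistemic, and replace each outermost knowledge
subformula of $\psi$ by its truth value on $R$. As $R$ is open, the resulting local
formula $\psi'$ agrees with $\psi$ on $R$. Take $G=\Int\br{\psi'}$.
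\end{proof}

\begin{lemma}[Selection Lemma]\label{lem:select}
For all $U\in\cD$ we have $Z\cap\br{\alpha_j}^U=U\cap O_j(U)$ and
$Z\cap\br{\cl(\alpha_j)}^U=U\cap Z\cap\Cl O_j(U)$.
\end{lemma}
\begin{proof}
Let $x\in U\cap Z$. If $\alpha_j$ holds at $x$ in $U$, then by Lemma~\ref{lem:marks}
some $V\in\cD(U)$ containing $x$ satisfies
$V\cap W\cap[x]_b\subseteq\Mk_j(V)\subseteq\Mk_j(U)$. By Lemma~\ref{lem:local},
$x\in O_j(U)$.

Conversely, let $G$ witness $x\in O_j(U)$. The set $V=U\cap((G\cap W)\cup\br\ell)$
belongs to $\cD(U)$ and contains $x$. Moreover $V\cap W\subseteq G$ and
$\Mk_j(V)=\Mk_j(U)$. By Lemma~\ref{lem:marks}, $K_b(w\to m_j)$ holds at $x$ in $V$.

The second equation follows from the first because $U\cap Z$ is open.
\end{proof}

\subsection{Models}

\begin{definition}
A \emph{scheme} consists of
\begin{itemize}
\item a separable metrizable space $T$ and a countable dense set $Y\subseteq T$;
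\item a non-empty countable set $\Lambda$ of \emph{labels}, where each
$\lambda\in\Lambda$ has a label kind and an open set $G_\lambda\subseteq T$;
\item a countable set of \emph{records}, where each record $v$ has a record kind and
a set $\Lambda_v\subseteq\Lambda$, and each record kind has at least one record.
\end{itemize}
The \emph{visitors} are the records and the points of $Y$. For $y\in Y$ we put
$\Lambda_y=\{\lambda\mid y\in G_\lambda\}$.
\end{definition}

Given a scheme, choose a countable base $\mathcal B$ of $T$ whose members have no
boundary point in $Y$. For instance, take balls centred in $Y$, with radii from a
countable dense set of positive reals that avoids all distances between points of
$Y$. Let $T^+$ be the topological sum of $T$ and one isolated point for each record
kind. On $T^+$, make $p_w$ true on $T$, the variable of each record kind true at its
point, and a new variable $p_B$ true on $B$ for each $B\in\mathcal B$. Nothing else
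is true.

The \emph{position} of a visitor $y\in Y$ is $y$, and that of a record is the point
of its kind. Each variable, and hence each local formula, is constant on some
neighbourhood of the position of any visitor.

\begin{definition}\label{def:sheets}
The \emph{model of the scheme} is the topological sum of \emph{sheets}: a sheet
$N_*$, a sheet $N_v$ for each visitor $v$, and a sheet $N_n$ for each $n<\omega$.
\begin{itemize}
\item Each sheet is the sum of a copy of $T^+$, with its valuation, and the isolated
points listed next.
\item The sheet $N_v$ has a point $\hat v$, with the valuation of the position of $v$.
\item Each sheet has its own copies of certain \emph{tokens} $(\lambda,h)$, where
$\lambda\in\Lambda$ and $h\le\omega$. The sheet $N_*$ has all tokens, $N_n$ has those
with $h\le n$, and $N_v$ has those with $h<\omega$ or $\lambda\in\Lambda_v$. A token
$(\lambda,h)$ satisfies the variable of the kind of $\lambda$ and a new variable
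$p_\lambda$.
\item A new variable $r_n$ is true exactly on $N_n$. No variable is true anywhere
except as stated.
\item For $i\ne b$, the $i$-classes are the sheets.
\item The $b$-classes are: the set of all copies of any one token; the copy of $T^+$
in any one $N_n$; the set $J$ consisting of the copy of $T$ in $N_*$ and all points
$\hat v$; and the set $J'$ of all remaining points.
\end{itemize}
\end{definition}

All classes are open. We identify $T$ with its copy in $N_*$. Each point other than
a token has a position in $T^+$: for $\hat v$ it is the position of $v$, and otherwise
it is the point that was copied. The sheets $N_v$ differ in which tokens
$(\lambda,\omega)$ they contain. The next two lemmas show that epistemic formulas
cannot see this difference, while the formulas $m_j$ can.

\begin{lemma}\label{lem:invariance}
Let $\psi$ be epistemic and contain no $r_n$ with $n\ge k$. Call the sheets other
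than $N_0,\dots,N_{k-1}$ \emph{late}.
\begin{enumerate}
\item There is a local formula $\psi^\circ$ such that a non-token in a late sheet
satisfies $\psi$ iff its position satisfies $\psi^\circ$ in $T^+$.
\item Tokens $(\lambda,h)$ and $(\lambda',h')$ agree on $\psi$ under the following
three conditions: they lie in the same sheet or both lie in late sheets;
$\min(h,k)=\min(h',k)$; and either $\lambda=\lambda'$, or the two labels have the
same kind and neither $p_\lambda$ nor $p_{\lambda'}$ occurs in $\psi$.
\item For $i\ne b$, the formula $K_i\psi$ has the same truth value in all late sheets.
\end{enumerate}
\end{lemma}
\begin{proof}
Items 1 and 2 imply item 3, because every late sheet has a point at every position
and has all tokens with $h\le k$. We prove items 1 and 2 for the subformulas of
$\psi$ by induction, keeping $k$ and the three conditions fixed. Variables and
Booleans are immediate.

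\textbf{Case} $\intr(\chi)$. Take $\intr(\chi^\circ)$. This is correct on copies of
$T^+$. At isolated points $\intr(\chi)$ is equivalent to $\chi$, which gives item 2.
It also gives item 1 at $\hat v$, since $\chi^\circ$ is constant near the position of
$v$.

\textbf{Case} $K_i\chi$ with $i\ne b$. Use item 3 for $\chi$.

\textbf{Case} $K_b\chi$. The $b$-class of a non-token in a late sheet is $J$, $J'$ or
a late copy of $T^+$. Each of these consists of late non-tokens and contains a point
at every position. So $K_b\chi$ is constant on late non-tokens, which gives item 1.
Now take two tokens as in item 2. If $h=h'<k$, their $b$-classes meet the same sheets,
and in each such sheet the two tokens agree on $\chi$. If $h,h'\ge k$, both classes
lie in late sheets and all their members agree on $\chi$.
\end{proof}

For $U\in\cD$, let $S_j(U)$ be the set of labels $\lambda$ of kind $\ell_j$ such that
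$U$ contains the token $(\lambda,\omega)$ of $N_*$. We say that $U$ \emph{selects}
these labels.

\begin{lemma}\label{lem:scheme}
In the model of a scheme, $\kappa$ holds at every $x_0\in T$, and $Z=T$. For every
$U\in\cD$:
\begin{enumerate}
\item $S_j(U)$ is finite or cofinite among the labels of kind $\ell_j$;
\item for records $v,v'$ of the same kind, $\hat v\in U$ iff $\hat v'\in U$;
\item $\hat v\in\Mk_j(U)$ iff $\Lambda_v\cap S_j(U)\ne\emptyset$, and a point of $T$
is in $\Mk_j(U)$ iff $S_j(U)\ne\emptyset$;
\item $O_j(U)=T\setminus\Cl\bigl(Y\setminus\bigcup_{\lambda\in S_j(U)}G_\lambda\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=\br\psi$ with $\psi$ epistemic, and take $k$ as in
Lemma~\ref{lem:invariance}. The sheets $N_*$ and $N_v$ are late for every $k$. By
item 3 of that lemma, $U$ contains a token either in all late sheets or in none, and
the same is true of non-tokens. The statement about tokens gives $\kappa_2$ on $T$.

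Let $z\in U$ be a token $(\lambda,h)$ in $N_*$ or some $N_v$, and suppose that
$\hK_a\neg\ell$ holds at $z$ in $U$. We claim that $\rho$ holds at $z$ in $U$ iff
$h=\omega$. If $h=\omega$, then $[z]_b$ meets no sheet $N_n$. The statement about
non-tokens, applied to each member of $\cD(U)$, then gives $\rho$. If $h<\omega$,
take $n\ge\max(h,k)$. The copy $z'$ of $z$ in $N_n$ lies in $U$ by
Lemma~\ref{lem:invariance}.2. The set $V=U\cap\br{\ell\vee\neg r_n}$ belongs to
$\cD(U)$ and contains $z$ and $z'$. In $V$ the formula $\hK_a\neg\ell$ holds at $z$
and fails at $z'$. So $\rho$ fails at $z$ in $U$, and the claim is proved.

The claim applies in particular to $U=N$. Hence $\kappa_1$, and so $\kappa$, holds on
$T$. It also follows that the points of $\br{\ell_j\wedge\rho}$ in $N_*$ and in the
$N_v$ are exactly the tokens $(\lambda,\omega)$ with $\lambda$ of kind $\ell_j$. By
Lemma~\ref{lem:invariance}.2, $U$ contains all copies of such a token or none. This
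gives item 3. Items 1 and 2 follow from Lemma~\ref{lem:invariance}.2 and
Lemma~\ref{lem:invariance}.1, respectively.

For item 4, if $S_j(U)=\emptyset$ then both sides are empty. Otherwise, let
$Y'=Y\setminus\bigcup_{\lambda\in S_j(U)}G_\lambda$. By item 3, the unmarked points
of $W\cap J$ are the $\hat y$ with $y\in Y'$. A local open set contains $\hat y$ iff
it contains $y$. So $x\in O_j(U)$ iff some local open set contains $x$ and misses
$Y'$. The local open sets $\br{p_B}$ induce a base of $T$, so this is equivalent to
$x\notin\Cl Y'$.
\end{proof}

\subsection{Example}

Take one label kind and no record kinds, and drop the index $j$.

\begin{definition}
Let $\sigma=\kappa\wedge K_a(w\to(\sigma_1\wedge\sigma_2\wedge\sigma_3))$, where
\[
\begin{array}{rcl}
\sigma_1&=&\Box\bigl(K_a(w\to\cl(\alpha))\vee K_a(w\to(\cl(\alpha)\to\alpha))\bigr),\\[2pt]
\sigma_2&=&\Diamond(\cl(\alpha)\wedge\neg\alpha),\\[2pt]
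\sigma_3&=&\Box\bigl((\alpha\wedge\hK_a(w\wedge\neg\alpha))\to
   \Diamond(\alpha\wedge\hK_a(w\wedge\neg\cl(\alpha)))\bigr).
\end{array}
\]
\end{definition}

These formulas say that every selected set is dense or closed, that every point is on
the boundary of a selected set, and that a selected set other than the whole region
is a union of selected sets that are not dense.

\begin{proposition}\label{prop:sigma}
The formula $\sigma$ holds at some point of some model.
\end{proposition}
\begin{proof}
Let $T=Y=\Lambda$ be the set of finite sequences of natural numbers, and let
$G_\lambda$ be the set of sequences that have $\lambda$ as a prefix. Give $T$ the
topology generated by the $G_\lambda$ and their complements. It is Hausdorff with a
countable clopen base, hence metrizable. Every neighbourhood of a sequence contains
almost all of its one-step extensions, so cofinite sets are dense.

In the model of this scheme, Lemma~\ref{lem:scheme} gives $\kappa$ on $T$ and
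$O(U)=\bigcup_{\lambda\in S(U)}G_\lambda$. We check the other conjuncts at $x\in T$
by Lemma~\ref{lem:select}.

($\sigma_1$) If $S(U)$ is finite, then $O(U)$ is closed. Otherwise $S(U)$ is
cofinite, so $O(U)$ is cofinite and hence dense.

($\sigma_2$) Announce the conjunction of $\neg p_\lambda$ over the prefixes $\lambda$
of $x$, including $x$ itself. Then $O(U)$ is the complement of the set of these
prefixes. It is dense and omits $x$.

($\sigma_3$) Suppose $x\in U\cap O(U)$ and $z\in(U\cap T)\setminus O(U)$. Choose
$\lambda\in S(U)$ with $x\in G_\lambda$, and let
$V=U\cap\br{w\vee p_\lambda}\in\cD(U)$. Then $x,z\in V$, and the closed set
$O(V)=G_\lambda$ contains $x$ but not $z$.
\end{proof}

\section{Completeness}\label{sec:completeness}

We first extract a nowhere constant map into $\Q$ from any model of $\sigma$. We then
show that, on a second-countable space, such a map lets us reproduce the theory of
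any point of any model.

\subsection{Necessity of the criterion}

\begin{proposition}\label{prop:necessary}
If $\sigma$ is satisfiable on a space $X$, then some non-empty open subspace of $X$
has a nowhere constant continuous map into $\Q$.
\end{proposition}
\begin{proof}
Let $\sigma$ hold at $x_0$ and put $Z=W\cap[x_0]_a$. We work in the subspace $Z$ and
use Lemma~\ref{lem:select} throughout. For $U\in\cD$, the set $U\cup W$ belongs to
$\cD$ and includes $Z$, and $O(U\cup W)=O(U)$. Applying $\sigma_1$ to $U\cup W$, we
see that every $O(U)$ is dense or clopen.

Let $x\in Z$. By $\sigma_2$ there is $U\in\cD$ with $x\in\Cl O(U)\setminus O(U)$.
Then $O(U)$ is not closed, so it is dense. Thus $x$ belongs to the nowhere dense set
$Z\setminus O(U)$.

For this $U$, let $y\in O(U)$. In $U\cup W$ the antecedent of $\sigma_3$ holds at
$y$, with $x$ as witness. So there is $V\in\cD$ with $V\subseteq U\cup W$ such that
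$y\in O(V)$ and $O(V)$ is not dense. Then $O(V)$ is clopen, and $O(V)\subseteq O(U)$
by monotonicity. As $\cD$ is countable, $Z\setminus O(U)$ is a countable intersection
of clopen sets.

Only countably many sets $Z\setminus O(U)$ arise as $x$ varies, so
Lemma~\ref{lem:qmap} applies.
\end{proof}

\subsection{Sufficiency of the criterion}

\begin{lemma}\label{lem:dissect}
Let $Z$ be second countable, let $g:Z\to\Q$ be continuous and nowhere constant, and
let $y^*$ be a point of a model $\cM$. There is a map $f:Z\to\bigcap_i[y^*]_i$ that
has $y^*$ in its range and satisfies condition (a) of Lemma~\ref{lem:transfer}.
\end{lemma}
\begin{proof}
Fix a countable base of $Z$ and an enumeration $q_0,q_1,\dots$ of $\Q$. There are
only countably many truth sets. So for each $y\in N$ we can choose open
neighbourhoods $B_0(y)\supseteq B_1(y)\supseteq\cdots$ of $y$ such that every open
truth set containing $y$ includes one of them.

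We build a tree of nodes $(P,F,y,B)$. In each node, $P=g^{-1}C$ for a clopen
$C\subseteq\Q$, the set $F$ is non-empty and equals $P\cap g^{-1}E$ for a finite
$E\subseteq\Q$, and $B$ is an open neighbourhood of $y$ in $N$. In particular $F$ is
nowhere dense. The root, of depth $0$, is $(Z,F,y^*,\bigcap_i[y^*]_i)$, where $F$ is
any non-empty fibre of $g$.

Consider a node $(P,F,y,B)$ of depth $d$. Partition $C\setminus E$ into countably
many clopen subsets of $\Q$, and let the sets $P_n$ be their non-empty preimages.
Every open set $G$ that meets $F$ meets infinitely many $P_n$. Otherwise, removing
those finitely many clopen sets from $G\cap P$ would leave a non-empty open subset of
$F$. In particular, we may index the $P_n$ by all $n<\omega$.

A \emph{task} is a pair $(G,A)$, where $G$ is a basic open set meeting $F$ and $A$ is
a truth set with $y\in\Cl A$. Go through the countably many tasks, and assign to each
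an index $n$, not used before, with $G\cap P_n\ne\emptyset$. For that index choose
\[ z_n\in G\cap P_n\qquad\text{and}\qquad y_n\in A\cap B\cap B_n(y). \]
For unassigned $n$, choose any $z_n\in P_n$ and let $y_n=y$. The children of the node
are
\[ \bigl(P_n,\ P_n\cap g^{-1}\{g(z_n),q_d\},\ y_n,\ B\cap B_n(y)\bigr),
   \qquad n<\omega. \]

The sets $F$ of distinct nodes are disjoint. They cover $Z$, because a point with
$g$-value $q_d$ lies in the set $F$ of a node of depth at most $d+1$. Let $f$ map the
set $F$ of each node to the point $y$ of that node. The sets $B$ decrease along
branches, so $f(P)\subseteq B$ at every node.

To check (a), let $x\in F$ for a node $(P,F,y,B)$, and let $A$ be a truth set. If
$y\in\Int A$, then $B_m(y)\subseteq A$ for some $m$. The open neighbourhood
$P\setminus(P_0\cup\dots\cup P_{m-1})$ of $x$ is mapped into $B_m(y)$, so
$x\in\Int f^{-1}A$. If $y\notin\Int A$, then $(G,N\setminus A)$ is a task for every
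basic neighbourhood $G$ of $x$. Its point $z_n\in G$ has $f(z_n)=y_n\notin A$. So
$x\notin\Int f^{-1}A$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
Let $Z$ be second countable, with a nowhere constant continuous map $g:Z\to\Q$. Every
set of formulas that holds at a point of some model is satisfiable on $Z$.
\end{proposition}
\begin{proof}
Let the formulas hold at $y^*$ in $\cM$. By adding witnesses in $\omega$ steps, choose
a countable set $H\ni y^*$ with the following property: if $y\in H$ and a truth set
$A$ meets $[y]_i$, then $H$ meets $A\cap[y]_i$.

The range of $g$ is infinite, since otherwise its fibres would be open. So infinitely
many disjoint open intervals meet it. Their preimages give pairwise disjoint
non-empty open sets $Z_y\subseteq Z$ for $y\in H$. Apply Lemma~\ref{lem:dissect} to
each $Z_y$ and $y$, and let $f$ be the union of the resulting maps.

On $N'=\bigcup_yZ_y$, pull back the valuation along $f$, and put $x\sim_ix'$ iff
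$f(x)\sim_if(x')$. Each class is a union of sets $Z_y$, so this is a model on $Z$.
Condition (a) of Lemma~\ref{lem:transfer} holds because each $Z_y$ is open. Condition
(b) holds by the choice of $H$, because $H$ is included in the range of $f$ and
$[f(x)]_i=[y]_i$ for $x\in Z_y$. Hence any preimage of $y^*$ satisfies the given
formulas.
\end{proof}

\begin{theorem}\label{thm:main}
For at least two agents, countably infinite $\Prop$ and a second-countable space $X$,
the following are equivalent.
\begin{enumerate}
\item $\APAL$ is strongly complete for $X$.
\item $\APAL$ is complete for $X$.
\item The formula $\sigma$ is satisfiable on $X$.
\item Some non-empty open subspace of $X$ has a nowhere constant continuous map into
$\Q$.
\end{enumerate}
The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ hold for all spaces.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:dko} gives $1\Rightarrow2$. By Proposition~\ref{prop:sigma} and
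soundness, $\neg\sigma$ is not a theorem, which gives $2\Rightarrow3$.
Proposition~\ref{prop:necessary} is $3\Rightarrow4$. For $4\Rightarrow1$, combine
Theorem~\ref{thm:dko} with Proposition~\ref{prop:sufficient}, noting that a model on
an open subspace of $X$ is a model on $X$.
\end{proof}

\begin{corollary}\label{cor:spaces}
\leavevmode
\begin{enumerate}
\item $\APAL$ is strongly complete for $\Q$, and for $\Q\times X$ whenever $X$ is
second countable.
\item The non-theorem $\neg\sigma$ is valid on all Baire spaces and on all locally
connected spaces.
\item Let $X$ be a subspace of $\R$, or a space with a countable base of clopen sets.
Then $\APAL$ is complete for $X$ iff $X$ is not Baire.
\end{enumerate}
\end{corollary}
\begin{proof}
For item 1, use the identity and the projection. For item 2, the fibres of a nowhere
constant continuous map into $\Q$ are countably many nowhere dense sets, and a
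continuous map into $\Q$ is constant on every connected set.

For item 3, one direction is item 2. If $X$ is not Baire, some non-empty open
subspace $Z$ is covered by countably many closed nowhere dense subsets. If
$X\subseteq\R$, then $Z$ contains no interval, by the Baire category theorem. So in
both cases $Z$ has a countable clopen base. Its closed subsets are then countable
intersections of clopen sets, and Lemma~\ref{lem:qmap} applies.
\end{proof}

Alexandrov spaces are locally connected. By item 2, $\APAL$ is therefore incomplete
for the class of those of its models in which $\intr$ is interpreted by a preorder.
Item 3 does not extend to all separable metric spaces: the finitely supported
sequences in Hilbert space form a locally connected space that is not Baire.

\section{Complexity}\label{sec:complexity}

In this section $X$ is a Euclidean space of positive dimension, the Cantor space, or
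the space of irrationals. Each has a recursive presentation as a complete separable
metric space, has no isolated points, and contains infinitely many disjoint open
copies of itself. We show that satisfiability on $X$ is $\Sigma^1_2$-complete. For
the lower bound, selections of labels simulate first-order logic, and the Baire
category theorem forces a linear order to be well-founded. The standard facts on the
analytical hierarchy that we use are in \cite{moschovakis}.

\subsection{First-order preliminaries}

\begin{lemma}\label{lem:fo}
Let $I\subseteq\omega$ be $\Sigma^1_2$. From $n$ one can compute a relational
first-order sentence $\chi_n$, in all of whose models $<$ is a strict linear order
and a predicate $C$ holds of exactly one element $c$, such that:
\begin{enumerate}
\item if $n\in I$, then $\chi_n$ has a countable model in which $<$ is a well-order
without last element;
\item if $\chi_n$ has a model with no infinite descending sequence below $c$, then
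$n\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the tree normal form for $\Pi^1_1$ relations, there are trees on $\omega$,
uniformly recursive in $n$ and $B\subseteq\omega$, such that $n\in I$ iff the tree for
$(n,B)$ is well-founded for some $B$. Besides the conditions on $<$ and $C$, let
$\chi_n$ say the following, with functions represented by their graphs. A subset of
the domain carries a model of the finite theory $\mathrm{PA}^-$ of discretely ordered
semirings, with its own order $<'$ and a predicate $B$. Two functions $e,e'$ map this
subset to elements below $c$. If $u<'v$, then $e(u)<e(v)$. If $u$ and $v$ code nodes
of the tree for $(n,B)$ and $u$ properly extends $v$, then $e'(u)<e'(v)$. The tree is
described here by a fixed arithmetical formula.

For item 1, take standard arithmetic, a witness $B$, the rank function of its tree,
and a large enough countable limit ordinal. For item 2, $e$ shows that $<'$ is
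well-founded, so the arithmetic is standard. Then $e'$ shows that the tree is
well-founded.
\end{proof}

Our simulation gives each first-order variable its own domain, so we need some
preparation. Consider the five formulas
\[ \chi_n,\qquad \vx_1=\vx_2,\qquad \vx_2<\vx_1,\qquad
   \text{`$\vx_1$ is the immediate successor of $\vx_2$'},\qquad C(\vx_1). \]
We may assume that all equations are between distinct variables. For each relation
symbol $P$, reserve one tuple $\bar\vy$ of distinct new variables, and replace every
atom $P(\bar\vz)$ by $\exists\bar\vy(\bigwedge_l\vy_l=\vz_l\wedge P(\bar\vy))$. Let
$\vx_1,\dots,\vx_k$, with $k\ge3$, be all the variables now in use. To the first
formula conjoin, for all distinct $i,j,l\le k$, the universal closures of
\[ \vx_i=\vx_j\to\vx_j=\vx_i,\qquad
   (\vx_i=\vx_j\wedge\vx_j=\vx_l)\to\vx_i=\vx_l,\qquad \exists\vx_j\,\vx_i=\vx_j. \]
Write everything with $\neg$, $\wedge$ and $\exists$. Call the five results $\chi$,
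$\mathrm{Eq}$, $\mathrm{Lt}$, $\mathrm{Succ}$ and $\mathrm{Top}$. They are logically
equivalent to the original formulas. Let $\Sigma$ be the set of their subformulas.

A \emph{sorted interpretation} consists of non-empty sets $A_1,\dots,A_k$ and sets
$|\beta|\subseteq A_1\times\dots\times A_k$ for $\beta\in\Sigma$, subject to two
conditions. Membership in $|\beta|$ depends only on the coordinates of the free
variables of $\beta$. The usual truth clauses hold for $\neg$, $\wedge$ and
$\exists\vx_j$, with $\vx_j$ ranging over $A_j$.

\begin{lemma}\label{lem:unsort}
Given a sorted interpretation with $|\chi|\ne\emptyset$, there are a model
$\mathfrak B$ of $\chi_n$ and surjections $\pi_j$ from $A_j$ onto its domain such
that, for each of the five formulas $\beta$,
\[ (E_1,\dots,E_k)\in|\beta|\quad\text{iff}\quad
   \mathfrak B\models\beta[\pi_1E_1,\dots,\pi_kE_k]. \]
\end{lemma}
\begin{proof}
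The sets $|\vx_i=\vx_j|$ define an undirected graph on the disjoint union of the
$A_j$, in which each vertex has a neighbour of every other sort. We claim that
connected vertices of different sorts are adjacent. On a shortest path
$u_0,\dots,u_r$ between them, no three consecutive vertices have pairwise distinct
sorts, by transitivity. So the path uses only two sorts. Take a neighbour $u$ of
$u_0$ of a third sort. By transitivity $u$ is adjacent to $u_1,\dots,u_r$ in turn,
and then $u_0$ is adjacent to $u_r$.

Let the domain of $\mathfrak B$ be the set of components, and let $\pi_j$ send each
vertex to its component. Let $P$ hold of a tuple of components iff they have
representatives, of the sorts of $\bar\vy$, that satisfy $|P(\bar\vy)|$. By the
claim, the stated equivalence holds for equations and for the formulas that replaced
the atoms $P(\bar\vz)$. It is preserved by $\neg$ and $\wedge$, and by
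$\exists\vx_j$ because $\pi_j$ is onto.
\end{proof}

\subsection{The lower bound}

We use label kinds $\ell_0$, $\ell_j$ and $\ell_{j'}$, and record kinds $s_j$, $u_j$
and $t_\beta$, where $1\le j\le k$ and $\beta\in\Sigma$. Define
\[
\begin{array}{rcl}
\one_j&=&\hK_b(s_j\wedge m_j\wedge m_{j'})\wedge\hK_bu_j\wedge
   \neg\hK_b(u_j\wedge m_j\wedge m_{j'}),\\[2pt]
\all_j&=&\hK_bs_j\wedge\hK_bu_j\wedge K_b(s_j\to(m_j\wedge m_{j'})),\\[2pt]
R_\beta&=&\hK_b\bigl(t_\beta\wedge m_0\wedge
   \bigwedge\{m_j\mid\vx_j\text{ is free in }\beta\}\bigr),\\[2pt]
\rec&=&m_0\wedge\bigwedge_{\beta\in\Sigma}\hK_bt_\beta,\\[2pt]
\ready&=&\rec\wedge\bigwedge_j\one_j.
\end{array}
\]
In the intended model, $\one_j$ says that one value has been selected for $\vx_j$,
and $\all_j$ says that all values are still available. The formula $R_\beta$ says
that the selected values satisfy $\beta$.

\begin{definition}
Let $\zeta_n$ be the conjunction of $\kappa$ and the formulas below, where (A2) and
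(A3) are included for all formulas $\neg\beta$, $\beta\wedge\gamma$ and
$\exists\vx_j\beta$ in $\Sigma$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\rec\wedge R_\chi\wedge\bigwedge_j(\all_j\wedge\Diamond\one_j)$
\item $\Box(\ready\to(R_{\neg\beta}\leftrightarrow\neg R_\beta))$,\quad
$\Box(\ready\to(R_{\beta\wedge\gamma}\leftrightarrow(R_\beta\wedge R_\gamma)))$,\\
$\Box((\ready\wedge R_\beta)\to R_{\exists\vx_j\beta})$
\item $\Box\bigl((\rec\wedge\all_j\wedge\bigwedge_{l\ne j}\one_l\wedge
R_{\exists\vx_j\beta})\to\Diamond(\one_j\wedge R_\beta)\bigr)$
\item $K_a\bigl(w\to\Box((\ready\wedge R_{\mathrm{Eq}})\to
(\alpha_1\leftrightarrow\alpha_2))\bigr)$
\item $K_a\bigl(w\to\Box((\ready\wedge R_{\mathrm{Lt}}\wedge\neg\alpha_1)\to
\cl(\alpha_1\wedge\neg\alpha_2))\bigr)$
\item $K_a\bigl(w\to\Diamond(\one_1\wedge\one_2\wedge R_{\mathrm{Succ}}\wedge
\alpha_1\wedge\neg\alpha_2)\bigr)$
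\item $\Diamond(\one_1\wedge R_{\mathrm{Top}}\wedge\neg\alpha_1)$
\end{enumerate}
\end{definition}

The last four formulas describe closed sets $F_d$, indexed by the elements of the
first-order structure, with the following properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $d'<d$, then $F_d\subseteq\Cl(F_{d'}\setminus F_d)$, and so
$F_d\subseteq F_{d'}$.
\item Every point lies in $F_d\setminus F_{d^+}$ for some $d$ with an immediate
successor $d^+$.
\item $F_c\ne\emptyset$.
\end{enumerate}

\begin{lemma}\label{lem:hard1}
If $\zeta_n$ is satisfiable on a completely metrizable space, then $n\in I$.
\end{lemma}
\begin{proof}
Let $\zeta_n$ hold at $x_0$, and let $Z_0$ be the open set $Z\cap[x_0]_b$. Put
\[ \Reg_0=\br{\ell_0\vee\textstyle\bigvee_\beta t_\beta},\qquad
   \Reg_j=\br{\ell_j\vee\ell_{j'}\vee s_j\vee u_j}\quad(1\le j\le k). \]
These local open sets are disjoint from each other and from $W$. Consider truth in
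$U\in\cD$ at a point of $U\cap Z_0$. By Lemma~\ref{lem:marks}, the values of
$\one_j$, $\all_j$, $\rec$ and $R_\beta$ do not depend on the point, and:
\begin{itemize}
\item the values of $\one_j$ and $\all_j$ depend only on $U\cap\Reg_j$, and that of
$\rec$ only on $U\cap\Reg_0$;
\item the value of $R_\beta$ depends only on $U\cap\Reg_0$ and the sets $U\cap\Reg_j$
with $\vx_j$ free in $\beta$, and it is monotone in them.
\end{itemize}

Let $A_j$ consist of the sets $U\cap\Reg_j$ such that $U\in\cD$ and $\one_j$ holds in
$U$ at some point of $Z_0$. By (A1), $A_j\ne\emptyset$. For
$\bar E\in A_1\times\dots\times A_k$ put
\[ U(\bar E)=W\cup\Reg_0\cup E_1\cup\dots\cup E_k\in\cD. \]
Then $\ready$ holds throughout $Z_0$ in $U(\bar E)$. Let $|\beta|$ be the set of
$\bar E$ such that $R_\beta$ holds at $x_0$ in $U(\bar E)$.

We check that this is a sorted interpretation. The dependence on free variables was
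noted above. With it, (A2) gives the Boolean clauses and one half of the clause for
$\exists\vx_j$. For the other half, let $\bar E\in|\exists\vx_j\beta|$. By (A1), the
antecedent of (A3) holds at $x_0$ in $U(\bar E)\cup\Reg_j$. So $\one_j\wedge R_\beta$
holds at $x_0$ in some $V\in\cD$ with $V\subseteq U(\bar E)\cup\Reg_j$. Obtain
$\bar E'$ from $\bar E$ by replacing $E_j$ with $V\cap\Reg_j\in A_j$. Then
$V\subseteq U(\bar E')$, and monotonicity gives $\bar E'\in|\beta|$.

By (A1), $|\chi|\ne\emptyset$. Take $\mathfrak B$ and the $\pi_j$ from
Lemma~\ref{lem:unsort}. By (A4) and Lemma~\ref{lem:select}, we have
$O_1(E_1)\cap Z_0=O_2(E_2)\cap Z_0$ whenever $\pi_1E_1=\pi_2E_2$. Both maps are onto,
so we can define
\[ F_d=Z_0\setminus O_1(E_1)=Z_0\setminus O_2(E_2)
   \qquad\text{for any $E_1,E_2$ with }\pi_1E_1=\pi_2E_2=d. \]
These sets are closed in $Z_0$, and we now work in that subspace. Applying (A5) to
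the sets $U(\bar E)$ gives (F1). For $x\in Z_0$, let $V$ witness (A6) at $x$, and put
$E_j=V\cap\Reg_j\in A_j$ for $j=1,2$. By monotonicity, every tuple beginning with
$E_1,E_2$ is in $|\mathrm{Succ}|$. Also $x\in O_1(E_1)\setminus O_2(E_2)$. This gives
(F2), and (A7) gives (F3) in the same way.

Suppose that $c>d_0>d_1>\cdots$ in $\mathfrak B$, and let $F=\bigcup_rF_{d_r}$. By
(F1) and (F3), $F\ne\emptyset$. To see that $F$ is closed, let $x\in Z_0\setminus F$
and take $d$ as in (F2). Since $x\in F_d$, we have $d<d_r$ for all $r$. Hence
$d^+\le d_r$ for all $r$, so $F$ is included in the closed set $F_{d^+}$, which omits
$x$. Thus $F$ is closed in $Z_0$ and therefore completely metrizable. But by (F1)
each $F_{d_r}$ is nowhere dense in $F$, contradicting the Baire category theorem. So
there is no such sequence, and $n\in I$ by Lemma~\ref{lem:fo}.
\end{proof}

\begin{lemma}\label{lem:hard2}
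If $n\in I$, then $\zeta_n$ is satisfiable on $X$.
\end{lemma}
\begin{proof}
Take a model $\mathfrak A$ as in Lemma~\ref{lem:fo}.1, and identify its domain with a
countable limit ordinal. The ordinal space $\omega^c+1$ is countable and compact, and
embeds in the Cantor space and hence in $X$. Let $\Omega\subseteq X$ be a copy of it.
Put $F_0=X$, and for $d>0$ let $F_d$ be the $d$th Cantor--Bendixson derivative of
$\Omega$. Then $F_c\ne\emptyset$ and $F_{c+1}=\emptyset$, and the sequence is
continuous at limits. This gives (F2) and (F3). Property (F1) holds because
$X\setminus\Omega$ is dense in $X$ and the isolated points of each derivative are
dense in that derivative.

We define a scheme with $T=X$ and with a countable dense set $Y\supseteq\Omega$. There
is one label $0$ of kind $\ell_0$. For each element $d$ of $\mathfrak A$ there are
labels $(j,d)$ of kind $\ell_j$ and $(j',d)$ of kind $\ell_{j'}$. Put
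$G_{(j,d)}=X\setminus F_d$, and $G_\lambda=\emptyset$ for the other labels. The
records, given by their sets of labels, are:
\begin{itemize}
\item of kind $s_j$: $\{(j,d),(j',d)\}$ for each $d$;
\item of kind $u_j$: $\{(j,d),(j',e)\}$ for all $d\ne e$;
\item of kind $t_\beta$: the empty set, and
$\{0\}\cup\{(j,d_j)\mid\vx_j\text{ is free in }\beta\}$ for each $\bar d$ with
$\mathfrak A\models\beta[\bar d]$.
\end{itemize}

Evaluate formulas in $U\in\cD$ at a point of $T\cap U$. The only points of record
kinds in $J$ are the points $\hat v$, so Lemma~\ref{lem:scheme} gives the following.
\begin{itemize}
\item $\rec$ holds iff $U$ selects $0$ and contains $\hat v$ for all records $v$ of
the kinds $t_\beta$.
\item $\all_j$ holds iff $U$ contains $\hat v$ for all records of kinds $s_j,u_j$ and
selects all labels of kinds $\ell_j,\ell_{j'}$.
\item $\one_j$ holds iff $U$ contains these same points $\hat v$ and, for some $d$,
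$S_j(U)=\{(j,d)\}$ and $S_{j'}(U)=\{(j',d)\}$. We then say that $U$ \emph{assigns}
$d$ to $\vx_j$. In this case $O_j(U)=X\setminus\Cl(Y\cap F_d)=X\setminus F_d$.
\item If $\rec$ holds and $U$ assigns values to the free variables of $\beta$, then
$R_\beta$ holds iff these values satisfy $\beta$ in $\mathfrak A$.
\end{itemize}
Moreover, if $\all_j$ holds, then announcing
$(\ell_j\vee\ell_{j'})\to(p_{(j,d)}\vee p_{(j',d)})$ assigns $d$ to $\vx_j$ and
removes only tokens of these two kinds. Hence (A1)--(A3) hold throughout $T$. By
Lemma~\ref{lem:select}, so does (A4), and (A5) and (A6) follow from (F1) and (F2).
Finally, (A7) holds at any point of $F_c$. So $\zeta_n$ holds at such a point.

The model is a sum of countably many copies of $X$ and countably many isolated
points. Replace each isolated point by a copy of $X$. The new space is homeomorphic
to an open subspace of $X$, and the map that collapses the new copies is a continuous
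open surjection. If we pull back the relations and the valuation along this map, it
satisfies the hypotheses of Lemma~\ref{lem:transfer}. So $\zeta_n$ is satisfiable on
$X$.
\end{proof}

\subsection{The upper bound}

Valuations are arbitrary subsets of $X$, so a model need not be coded by a real.
However, countably many open sets carry all the information that we need.

\begin{lemma}\label{lem:upper}
Satisfiability on $X$ is $\Sigma^1_2$.
\end{lemma}
\begin{proof}
Let $s$ range over finite sequences of formulas, with $\epsilon$ the empty sequence.
A \emph{code} lists:
\begin{itemize}
\item an open set $U_\epsilon$ and, for each agent, countably many open sets called
its \emph{cells};
\item an open set $I_{s,\phi}$ for all $s$ and $\phi$, where we put
$U_{s\psi}=I_{s,\psi}$;
\item a table stating which inclusions hold between finite intersections of these
sets and of basic open sets;
\item a sequence of pairs $(x_n,v_n)\in U_\epsilon\times2^{\Prop}$, with $v_n=v_m$
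whenever $x_n=x_m$.
\end{itemize}
Open sets are given as unions of basic open sets, so a code is a real.

For $x\in X$ and $v\in2^{\Prop}$, define a truth value $\mathrm{val}(s,\phi,x,v)$ by
recursion on $\phi$. Variables are read from $v$, and Booleans are as usual. The
formula $\intr(\phi)$ is true iff $x\in I_{s,\phi}$. The formula $K_i\phi$ is true iff
$x$ lies in an $i$-cell $P$ for which the table states
$P\cap U_s\subseteq I_{s,\phi}$. The formula $[\psi]\phi$ is true iff
$x\notin U_{s\psi}$ or $\mathrm{val}(s\psi,\phi,x,v)$ is true. The formula $\Box\phi$
is true iff this last condition holds for all $\Box$-free $\psi$. As the unique
solution of an arithmetical recursion, $\mathrm{val}$ is $\Delta^1_1$ in the code, $x$
and $v$. It depends on $v$ only through the variables occurring in $\phi$.

Call $v$ \emph{admissible at} $x$ if $\mathrm{val}(s,\phi,x,v)$ is true whenever
$x\in I_{s,\phi}$. A code is \emph{correct} if:
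\begin{enumerate}[label=(\roman*)]
\item the cells of each agent partition $U_\epsilon$, the table is accurate, and
$I_{s,\phi}\subseteq U_s$;
\item every $x\in U_\epsilon$ has an admissible $v$, and each $v_n$ is admissible at
$x_n$;
\item every basic open $B\subseteq U_s$ with $B\not\subseteq I_{s,\phi}$ contains some
$x_n$ for which $\mathrm{val}(s,\phi,x_n,v_n)$ is false.
\end{enumerate}
Inclusion between coded open sets is $\Pi^1_1$, so (i) and (iii) are $\Sigma^1_2$.
Each requirement for admissibility defines a clopen subset of $2^{\Prop}$. By
compactness, an admissible $v$ exists iff every finite set of requirements is met by
some $v$ of finite support. So (ii) is $\Pi^1_1$. It remains to show that $\phi_0$ is
satisfiable on $X$ iff $\mathrm{val}(\epsilon,\phi_0,x_0,v_0)$ is true for some
correct code.

Suppose $\phi_0$ holds at $x_0$ in a model on $X$. Each agent has countably many
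classes, since they are disjoint and open. Take these as cells, and put
$U_\epsilon=N$ and $I_{s,\phi}=\Int\br\phi^{U_s}$. List $x_0$ and countably many
witnesses for (iii), each with its actual valuation. For $x\in U_s$ with its actual
valuation, $\mathrm{val}$ agrees with truth in $U_s$. So this code, with the accurate
table, is correct.

Conversely, given a correct code, choose an admissible $v_x$ at each
$x\in U_\epsilon$, taking $v_n$ at $x_n$. Together with the cells, this defines a
model on $X$. We show that, for all $s$ and $x\in U_s$, $\mathrm{val}(s,\phi,x,v_x)$
is true iff $x\in\br\phi^{U_s}$. Whenever this holds for $\phi$, admissibility gives
$I_{s,\phi}\subseteq\br\phi^{U_s}$, and then (iii) gives
$I_{s,\phi}=\Int\br\phi^{U_s}$. With this equation, each clause for $\mathrm{val}$
becomes the corresponding semantic clause; for $K_i$, note that $P\cap U_s$ is open.
The claim thus follows by induction, first on $\Box$-free formulas and then on all
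formulas.
\end{proof}

\begin{theorem}\label{thm:complexity}
Let $X$ be $\R^n$ with $n\ge1$, the Cantor space, or the space of irrationals. For at
least two agents and countably infinite $\Prop$, the set of formulas valid on $X$ is
$\Pi^1_2$-complete under computable many-one reductions.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:hard1} and~\ref{lem:hard2} computably reduce any $\Sigma^1_2$ set to
satisfiability on $X$. Lemma~\ref{lem:upper} gives the matching upper bound.
\end{proof}

Call a proof system \emph{arithmetically presented} if its axioms form an
arithmetical set and its rule instances are indexed by natural numbers in such a way
that the conclusion and the set of premises, which may be infinite, are uniformly
arithmetical in the index. The system $\APAL$ is of this form.

\begin{corollary}
No arithmetically presented proof system is sound and complete for any of the spaces
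in Theorem~\ref{thm:complexity}.
\end{corollary}
\begin{proof}
A formula is derivable iff it belongs to every set that contains the axioms and is
closed under the rules. This condition is $\Pi^1_1$, and no $\Pi^1_2$-complete set is
$\Pi^1_1$.
\end{proof}

\section{Comparison to other work}\label{sec:comparison}

The closest work is \cite{dko} and its journal version \cite{dko-journal}, which also
treats knowledge of type $S4$. Their completeness theorems concern classes of
topo-models. We use the $S5$ theorem as an input: what we add is the passage from an
arbitrary model to a prescribed space, and the obstruction to that passage. With one
agent, $\Box$ can be eliminated \cite{eumas} and agrees with the effort modality
\cite{bov-topo}. Our formulas depend on having a second agent.

Completeness for a single space goes back to \cite{mt}. Later results include
Kremer's strong completeness theorem for $S4$ \cite{kremer-strong}, the theorems of
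Goldblatt and Hodkinson for zero-dimensional metric spaces \cite{gh}, and those of
Baltag, Bezhanishvili and Fern\'andez Gonz\'alez for evidence logics \cite{bbf}. None
of these languages quantifies over announcements. Lemma~\ref{lem:dissect} is a
dissection argument in this tradition. The nearest analogue of our criterion is in
quantified modal logic. Quantified $S4$ is strongly complete for $\Q$
\cite{kremer-q}, while local connectedness and, for countable domains, the Baire
category theorem are known obstructions to its completeness \cite{rs,kremer-q}. We
take these two obstructions from that setting. There, a family of open sets is
available simply as a predicate. Here it has to be produced by announcements, which is
the purpose of Section~\ref{sec:select}.

Using $\Box$ to say that no epistemic formula distinguishes certain states, as we do
in $\rho$ and $\kappa_2$, is an idea from the undecidability proof of French and van
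Ditmarsch \cite{fvd}. It also underlies the failure of the finite model property
\cite{nofmp}. Separating states by a variable that a given formula omits, as our
$r_n$ do, is a device from \cite{apal}. The loss of definable sets after an
announcement is addressed in \cite{bov-memory} by adding memory to the models and the
language, whereas $\kappa$ controls it within the original language. Galimullin and
Kuijer \cite{gk} prove that satisfiability is $\Sigma^1_1$-hard for arbitrary
announcements with common knowledge on Kripke models. Theorem~\ref{thm:complexity}
uses no common knowledge, and its higher complexity comes from the space. The link
between well-foundedness and scattered closed sets that it exploits is classical
\cite{kechris}.

\section{Conclusions}

For at least two agents and infinitely many variables, we have determined the
second-countable spaces for which $\APAL$ is complete. The McKinsey--Tarski theorem
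survives for the rationals. It fails for the reals and the Cantor space, where no
arithmetically presented system can take the place of $\APAL$.

Several questions remain. Our condition is necessary for all spaces, but the proof of
sufficiency uses a countable base, and we have no criterion for arbitrary spaces. We
have not axiomatized the logic of all Baire spaces or of all Alexandrov spaces, both
of which properly extend $\APAL$. Our lower bound for $\R^n$ uses neighbourhood
functions with disconnected domains, as the semantics of \cite{dko} allows, and does
not apply if the initial domain is required to be all of $\R^n$. Finally, the models
of Section~\ref{sec:select} use infinitely many variables, and it would be
interesting to know whether finitely many suffice.

\end{document}
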